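\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\CVaR}{CVaR}

\title{A Sharp Approximation Threshold for Stochastic Control\\ with Nonnegative Costs and Coherent Risk Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine, up to a boundary case, which constant approximation factors are attainable in polynomial time for the risk-constrained control problem of Chow and Pavone with nonnegative costs. The problem asks for a deterministic, history-dependent policy of least expected cost in a finite Markov decision process with finite horizon, subject to nested coherent risk constraints. Suppose that the number $m$ of constraints is fixed, that their thresholds are positive, and that the one-step risk measures are given by an evaluation oracle. Allow a factor $\alpha_0$ in the cost and a factor $\alpha_j$ in the $j$th constraint. If $\sum_j1/\alpha_j<1$, we give a polynomial-time algorithm that achieves these factors for all coherent risk measures and all horizons. If $\sum_j1/\alpha_j>1$, the task is NP-hard, and in the worst case it needs a number of evaluations exponential in the number of states. This holds already for two stages and a law-invariant risk measure. For one constraint and uncontrolled transitions we also prove an additive bound, which allows convex risk measures and bounded costs of either sign: the cost is at most $\epsilon$ above the optimum, and the threshold is exceeded by at most the range of a single stage cost plus $\epsilon$.
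\end{abstract}

\section{Introduction}

A common requirement in stochastic control is to minimize an expected cost while keeping a measure of risk below a threshold. Risk preferences remain consistent over time when the risk is obtained by composing one-step coherent risk measures \cite{rus}. Equivalently, the constraint must hold against an adversary who picks each transition law from a given set \cite{iyengar}. Chow and Pavone \cite{CP1} derived a Bellman recursion for this problem, extending the risk-neutral recursion of \cite{CF}. The state is augmented with a risk threshold, and the controller assigns a new threshold to every possible successor state. In \cite{CP2} the same authors restrict the thresholds to a uniform grid. With $|S|$ states and $M$ grid points, one Bellman update then searches through $M^{|S|}$ assignments, a curse of dimensionality that they point out in \cite[Remark III.9]{CP2}.

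The objective of this paper is to find out what can be guaranteed without this exponential search. Exact solution is NP-hard even for a risk-neutral constraint \cite{feinberg}. The closest algorithmic results are those of McMahan \cite{mcmahan1,mcmahan2}, who gives approximation schemes for criteria that can be accumulated one successor state at a time, such as expected and worst-case costs. A general coherent risk measure couples all successors and has no such form. For general coherent constraints, \cite{ahmadi} derives a Lagrangian lower bound and extracts Markov policies. In \cite{GG}, Markov policies are shown to be suboptimal for robust constraints, and an algorithm is given that competes with the policies that meet the constraint along every trajectory. Single-stage packing under a symmetric norm constraint is treated in \cite{AIS}, and ratios independent of the number of stages are known for risk-neutral covering problems \cite{BS}. To our knowledge, the literature has no polynomial-time constant-factor guarantee for arbitrary nested coherent constraints. We do not use the uniform error bound stated in \cite{CP2}. It rests on Lipschitz continuity of the optimal cost in the threshold, which fails for deterministic policies (Section \ref{sec:ex}).

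Our approach is to replace the cost--risk vectors available at each successor by their convex hull, so that the Bellman update becomes a convex program. Points of the hull need not be attainable, and must be rounded. The filtering argument of Lin and Vitter \cite{LV} does this for one stage at the price of a constant factor, but paying that factor at every stage gives a loss exponential in the horizon. We update the thresholds in such a way that the factor is paid only once. There are three contributions.

First, for nonnegative costs, positive thresholds and a fixed number $m$ of coherent constraints, we obtain the factor $\alpha_0$ in the cost and the factors $\alpha_1,\dots,\alpha_m$ in the constraints in polynomial time whenever
\[
\frac1{\alpha_0}+\frac1{\alpha_1}+\dots+\frac1{\alpha_m}<1
\]
(Theorem \ref{thm:main}). The algorithm only needs to evaluate the risk measures. With one constraint it achieves, for example, the factors $(2+\epsilon,2)$.

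Second, this condition cannot be relaxed, except possibly to equality. If the sum exceeds $1$, then $2^{\Omega(|S|)}$ evaluations are needed in the worst case, without any complexity assumption, and the problem is NP-hard for explicitly given risk measures (Theorem \ref{thm:lower}). In particular, a method that handles all coherent risk measures, respects the threshold exactly and approximates the cost within a constant factor cannot avoid the exponential dependence on $|S|$ found in \cite{CP2}. Nonnegativity matters: for reward maximization, even factors exponential in the horizon are NP-hard to achieve (Proposition \ref{prop:reward}).

Third, for one convex risk constraint and bounded costs of either sign, a different rounding of a uniform grid gives an additive guarantee (Theorem \ref{thm:add}). The cost is at most $\epsilon$ above the optimum and the threshold is exceeded by at most $D+\epsilon$, where $D$ is a number computed by the algorithm. If the controls affect neither the transitions nor the risk measure, then $D$ is at most the range of one stage cost, whatever the horizon, and this bound is optimal.

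The paper is organized as follows. Section \ref{sec:prelim} states the problem and two known theorems that we use. Section \ref{sec:alg} presents and analyzes the algorithms. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:ex} works through two small examples, and Section \ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Inequalities between vectors are componentwise. We write $\one$ for the all-ones vector, $\one_T$ for the indicator vector of a set $T$, $\conv L$ for the convex hull of $L$, $\avg z$ for the mean of the coordinates of $z$, and $[n]=\{1,\dots,n\}$. The coordinates of $\reals^{m+1}$ are numbered $0,\dots,m$.

\subsection{Markov Decision Processes}
We consider a finite state space $S$, finite nonempty control sets $U(x)$, transition probabilities $Q(y|x,u)$, an initial state $x_0$ and a horizon $N$. A \emph{tail policy} from $(k,x)$ selects a control at each of the stages $k,\dots,N-1$, as a deterministic function of the history since stage $k$. For $k<N$ it consists of a first control $u$ and a tail policy $\pi_y$ from $(k+1,y)$ for each $y\in S$. A \emph{policy} is a tail policy from $(0,x_0)$. Time-dependent data are covered by including the stage in the state.

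\subsection{Dynamic, time-consistent risk measures}
\begin{definition}[One-step risk measures]
A map $\rho:\reals^S\to\reals$ is a \emph{convex risk measure} if it is convex and monotone, $\rho(0)=0$, and $\rho(z+a\one)=\rho(z)+a$ for all $a\in\reals$. It is \emph{coherent} if in addition $\rho(\theta z)=\theta\rho(z)$ for all $\theta\ge0$.
\end{definition}
Every such map is $1$-Lipschitz in the maximum norm. We consider criteria $j=0,\dots,m$, each with stage costs $d_j(x,u)$ and one-step risk measures $\rho_j(\cdot|x,u)$. Criterion $0$ is the expected cost: $d_0=c$ and $\rho_0(z|x,u)=\sum_yQ(y|x,u)z(y)$. We call $\rho_j$ \emph{law-invariant} if $\rho_j(z|x,u)$ depends only on the distribution of $z(y)$ for $y\sim Q(\cdot|x,u)$.

For $z:S\to\reals^{m+1}$, with components $z_j\in\reals^S$, define $F(z|x,u)\in\reals^{m+1}$ by
\[
F_j(z|x,u)=d_j(x,u)+\rho_j(z_j|x,u).
\]
The vector of nested risks \cite{rus} of a tail policy $\pi=(u,(\pi_y)_{y\in S})$ is given by
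\begin{equation}\label{eq:R}
R_N=0,\qquad R_k^\pi(x)=F\bigl(y\mapsto R_{k+1}^{\pi_y}(y)\,\big|\,x,u\bigr).
\end{equation}
For a policy $\pi$ we denote the coordinates of $R_0^\pi(x_0)$ by $J^\pi,\mathcal R_1^\pi,\dots,\mathcal R_m^\pi$. Thus $J^\pi$ is the expected total cost.

\subsection{Stochastic optimal control with risk constraints}
\begin{quote}
\textbf{Optimization problem $\mathcal{OPT}$} --- Given thresholds $r_1,\dots,r_m$, find
\[
V=\min\bigl\{J^\pi:\ \mathcal R_j^\pi\le r_j\text{ for }j=1,\dots,m\bigr\}.
\]
\end{quote}
The case $m=1$ is the problem of \cite{CP1,CP2}.

\begin{definition}[Approximation]
Let $\alpha=(\alpha_0,\dots,\alpha_m)\ge\one$. An \emph{$\alpha$-approximation algorithm} returns, on every feasible instance, a policy with $J^\pi\le\alpha_0V$ and $\mathcal R_j^\pi\le\alpha_jr_j$ for $j=1,\dots,m$.
\end{definition}

All numerical data are rational and written in binary, except that $N$ is written in unary. The risk measures are given by an \emph{evaluation oracle}, which returns $\rho_j(z|x,u)$ at a rational $z$ to any requested accuracy. This can be implemented in polynomial time for, e.g., conditional value at risk, the mean-semideviation used in \cite{CP2}, and the worst-case expectation over an explicit polytope. A policy is returned as a procedure. The work of an algorithm includes the work of this procedure along any one trajectory.

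\subsection{Two known theorems}
The first is a standard consequence of the ellipsoid method \cite[Theorem 4.3.13]{GLS}.
\begin{theorem}\label{thm:gls}
Let $P\subset\reals^n$ be a product of simplices, and let $\phi:\reals^n\to\reals$ be a convex function given by an evaluation oracle. Let $M$ bound the Lipschitz constant of $\phi$ and the values of $|\phi|$ on $P$. For $\eta>0$, a rational point $w\in P$ and a rational number $v$ with
\[
\phi(w)\le v\le\min_P\phi+\eta
\]
can be found deterministically in time polynomial in $n$, $\log M$ and $\log(1/\eta)$.
\end{theorem}

The second is due to Guruswami and Lee \cite{GL}.
\begin{theorem}\label{thm:gl}
Fix integers $a,s\ge2$ and a number $\theta>0$. Given a hypergraph on $[n]$ whose edges have $as$ vertices, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item[(Y)] The vertices can be colored with $a$ colors so that each color occurs at least $s-1$ times in each edge.
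\item[(N)] Every set of at least $\theta n$ vertices contains an edge.
\end{itemize}
\end{theorem}

\section{Convexification of the discretized risk thresholds}\label{sec:alg}

In this section we first describe the dynamic program. We then round it in two ways, to obtain a multiplicative and an additive error bound.

\subsection{Dynamic programming over convex hulls}
\begin{definition}[Table]
A \emph{table} with terminal value $\delta\ge0$ is a family of finite nonempty sets $L_k(x)\subset\reals^{m+1}$, for $0\le k\le N$ and $x\in S$, with $L_N(x)=\{\delta\one\}$. Each entry $g\in L_k(x)$ with $k<N$ is stored with a \emph{witness} $(u,z)$ that satisfies
\begin{equation}\label{eq:wit}
u\in U(x),\qquad z\in P_{k+1}:=\prod_{y\in S}\conv L_{k+1}(y),\qquad F(z|x,u)\le g.
\end{equation}
\end{definition}
We parametrize $P_{k+1}$ by the weights of the convex combinations. These range over a product of simplices, and each $F_j$ is a convex function of them. Hence Theorem \ref{thm:gls} can search for witnesses.

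\subsection{Multiplicative error bound analysis}
\begin{quote}
\textbf{Assumptions for the multiplicative analysis:}
\begin{enumerate}
\item[(M1)] The stage costs $d_0,\dots,d_m$ are nonnegative and the thresholds $r_1,\dots,r_m$ are positive.
\item[(M2)] All one-step risk measures are coherent.
\end{enumerate}
\end{quote}
These assumptions give
\begin{equation}\label{eq:sub}
d_j(x,u)+\rho_j(\theta z_j|x,u)\le\theta F_j(z|x,u)\qquad\text{for all }\theta\ge1.
\end{equation}

Fix $\delta,\eta>0$, and let $d_{\max}$ be the largest stage cost. Let $\Gamma=\{\delta(1+\eta)^i:0\le i\le I\}$, where $I$ is the least integer with
\[
\delta(1+\eta)^I\ge(1+\eta)^{2N}(Nd_{\max}+\delta).
\]
The \emph{geometric table} has terminal value $\delta$ and is built for $k=N-1,\dots,0$ as follows. For every $x\in S$, $u\in U(x)$ and $b\in\Gamma^{m+1}$, apply Theorem \ref{thm:gls} with accuracy $\eta$ to
\begin{equation}\label{eq:cp}
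\min_{z\in P_{k+1}}\ \max_{0\le j\le m}\ F_j(z|x,u)/b_j.
\end{equation}
If the returned value is at most $1+\eta$, put $(1+\eta)b$ into $L_k(x)$, with $u$ and the returned point as its witness. Condition \eqref{eq:wit} then holds. The first lemma shows that the table represents every policy, and in particular that its sets are nonempty.

\begin{lemma}\label{lem:complete}
For every tail policy $\pi$ from $(k,x)$, the geometric table has an entry $g\in L_k(x)$ with
\[
g\le(1+\eta)^{2(N-k)}\bigl(R_k^\pi(x)+\delta\one\bigr).
\]
\end{lemma}
\begin{proof}
For $k=N$ this is an equality. Let $k<N$, let $\pi=(u,(\pi_y))$, and put $\theta=(1+\eta)^{2(N-k-1)}$. By induction there are entries $z(y)\in L_{k+1}(y)$ with $z(y)\le\theta(R_{k+1}^{\pi_y}(y)+\delta\one)$. Monotonicity, \eqref{eq:sub} and translation invariance give
\[
F(z|x,u)\le w:=\theta\bigl(R_k^\pi(x)+\delta\one\bigr).
\]
Each $w_j$ lies between $\min\Gamma$ and $\max\Gamma$, so some $b\in\Gamma^{m+1}$ satisfies $w\le b\le(1+\eta)w$. For this $b$ the minimum in \eqref{eq:cp} is at most $1$. Therefore $g=(1+\eta)b$ is stored.
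\end{proof}

Next we extract a deterministic policy. Its memory is a \emph{budget} $A\in(0,\infty)^{m+1}$, with one coordinate for the cost and one for each risk. We say that $A$ is \emph{covered} at $(k,x)$ if
\[
\sum_{j=0}^m\frac{p_j}{A_j}\le1\qquad\text{for some }p\in\conv L_k(x).
\]
\begin{quote}
\textbf{Budget policy} --- At stage $k$, in state $x$ and with budget $A$, select an entry $g\in L_k(x)$ that minimizes $\sum_jg_j/A_j$, breaking ties in a fixed order. Let $(u,z)$ be its witness, and apply $u$. If the next state is $y$, continue with the budget
\begin{equation}\label{eq:update}
A'_j(y)=\frac{A_j}{g_j}\,z_j(y),\qquad j=0,\dots,m.
\end{equation}
\end{quote}
By (M1) and \eqref{eq:wit}, all entries are at least $\delta\one$. So \eqref{eq:update} is well defined and positive. The update keeps the fractions $g_j/A_j$ unchanged across the transition, and this is why the loss does not compound.

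\begin{lemma}\label{lem:round}
Consider any table with $\delta>0$. If $A$ is covered at $(k,x)$, then the budget policy $\pi$ started from $(k,x)$ with budget $A$ satisfies $R_k^\pi(x)\le A$.
\end{lemma}
\begin{proof}
For $k=N$ the left side is zero. Let $k<N$. A linear function attains its minimum over $\conv L_k(x)$ at an entry, so the selected entry satisfies $\sum_jg_j/A_j\le1$. All terms of this sum are positive, and hence $\theta_j:=A_j/g_j\ge1$ for every $j$. For each $y\in S$,
\[
\sum_j\frac{z_j(y)}{A'_j(y)}=\sum_j\frac{g_j}{A_j}\le1 .
\]
Since $z(y)\in\conv L_{k+1}(y)$, the budget $A'(y)$ is covered at $(k+1,y)$. By induction, the $j$th risk of the continuation from $y$ is at most $\theta_jz_j(y)$. By \eqref{eq:R}, \eqref{eq:sub} and \eqref{eq:wit}, the $j$th coordinate of $R_k^\pi(x)$ is at most
\[
d_j(x,u)+\rho_j(\theta_jz_j|x,u)\le\theta_jF_j(z|x,u)\le\theta_jg_j=A_j.\qedhere
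\]
\end{proof}

The two lemmas give the main algorithmic result.

\begin{theorem}\label{thm:main}
Fix $m$ and assume (M1) and (M2). Let $\alpha\ge\one$ and $\epsilon\in(0,1]$ be rational, with $(1+\epsilon)\sum_{j=0}^m1/\alpha_j\le1$. Then there is a deterministic $\alpha$-approximation algorithm for $\mathcal{OPT}$ whose running time and number of oracle calls are polynomial in the input size and $1/\epsilon$.
\end{theorem}
\begin{proof}
Let $\kappa=c_{\min}q_{\min}^N$, where $c_{\min}$ and $q_{\min}$ are the least positive values of $c$ and $Q$, and $c_{\min}=1$ if $c\equiv0$. Every policy has $J^\pi=0$ or $J^\pi\ge\kappa$. Build the geometric table with
\[
\eta=\frac{\epsilon}{8N},\qquad\delta=\frac\epsilon3\min\Bigl\{\frac{\kappa}{2\alpha_0},r_1,\dots,r_m\Bigr\}.
\]
Set $A_j=\alpha_jr_j$ for $j\ge1$, and
\[
A_0=\min_g\ \frac{g_0}{1-\sum_{j\ge1}g_j/A_j},
\]
where $g$ ranges over the entries of $L_0(x_0)$ for which the denominator is positive. If there is no such entry, report infeasibility. Otherwise $A$ is covered at $(0,x_0)$, and we return the budget policy.

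Suppose that the instance is feasible, and put $r_0=\max\{V,\kappa/(2\alpha_0)\}$. We have $(1+\eta)^{2N}\le e^{\epsilon/4}\le1+\epsilon/3$. Lemma \ref{lem:complete}, applied to an optimal policy, gives an entry $g\in L_0(x_0)$ with
\[
g_j\le(1+\epsilon/3)^2r_j\le(1+\epsilon)r_j,\qquad j=0,\dots,m.
\]
Thus $\sum_{j=0}^mg_j/(\alpha_jr_j)\le1$. As $g_0>0$, this entry takes part in the definition of $A_0$, and $A_0\le\alpha_0r_0$. Lemma \ref{lem:round} gives $\mathcal R_j^\pi\le\alpha_jr_j$ and $J^\pi\le\alpha_0r_0$. If $r_0\ne V$, then $J^\pi\le\kappa/2$, which forces $J^\pi=0$. In both cases $J^\pi\le\alpha_0V$.

It remains to count the work. The number $I=O(N+\eta^{-1}\log(1+Nd_{\max}/\delta))$ is polynomial, and so is the bit length of every grid point. For each stage and state--control pair we solve $(I+1)^{m+1}$ convex programs with at most $|S|(I+1)^{m+1}$ variables. Their Lipschitz constants and values have polynomial logarithms, because $b_j\ge\delta$ and all entries are at most $(1+\eta)\max\Gamma$. Finally, \eqref{eq:update} multiplies each budget by a ratio of stored numbers, so the budgets keep polynomial bit length over $N$ stages.
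\end{proof}

\begin{remark}[Many constraints]
Only the number of \emph{distinct} risk measures has to be fixed. Suppose that the constraints $j\in C$ share their one-step measures. Replace them by one constraint with stage cost $\sum_{j\in C}d_j/(\alpha_jr_j)$, threshold $\sigma=\sum_{j\in C}1/\alpha_j$ and factor $1/\sigma$. A nested coherent risk is monotone, subadditive and positively homogeneous in the stage cost. So the new risk lies between $\max_{j\in C}\mathcal R_j^\pi/(\alpha_jr_j)$ and $\sum_{j\in C}\mathcal R_j^\pi/(\alpha_jr_j)$. Feasible policies therefore stay feasible, and the guarantee for the new instance implies the required one.
\end{remark}

\subsection{Additive error bound analysis}
We now return to a uniform grid, as in \cite{CP2}, and drop both nonnegativity and positive homogeneity.
\begin{quote}
\textbf{Assumptions for the additive analysis:}
\begin{enumerate}
\item[(A1)] There is one constraint, with stage cost $d=d_1$, and $|c|,|d|\le1$.
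\item[(A2)] Its one-step risk measures $\rho=\rho_1$ are convex.
\end{enumerate}
\end{quote}
Let $1/\Delta$ be a positive integer. The \emph{uniform table} has terminal value $0$. For $k=N-1,\dots,0$, every $x$ and $u$, and every $b\in(\Delta\mathbb Z)^2$ with $\|b\|_\infty\le3(N-k-1)$, apply Theorem \ref{thm:gls} with accuracy $\Delta$ to
\begin{equation}\label{eq:cp2}
\min_{z\in P_{k+1}}\ \max_{j=0,1}\ \bigl(\rho_j(z_j|x,u)-b_j\bigr).
\end{equation}
If the returned value is at most $\Delta$, put $(c(x,u),d(x,u))+b+\Delta\one$ into a set $L_k^u(x)$, with $u$ and the returned point as its witness. Let $L_k(x)=\bigcup_uL_k^u(x)$. The entries at stage $k$ have maximum norm at most $3(N-k)$. Define
\[
W_k(x,r)=\min\{p_0:\ p\in\conv L_k(x),\ p_1\le r\},
\]
with $\min\emptyset=\infty$, and define $W_k^u(x,r)$ in the same way from $L_k^u(x)$. These functions of $r$ are convex and nonincreasing, they are piecewise linear on the closed half-lines where they are finite, and $W_k\le W_k^u$.

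\begin{lemma}\label{lem:bell}
For $r'\in\reals^S$ with all $W_{k+1}(y,r'(y))$ finite, write
\[
B(r')=c(x,u)+\sum_yQ(y|x,u)\,W_{k+1}(y,r'(y)),
\]
and call $r'$ \emph{admissible for $r$} if $d(x,u)+\rho(r'|x,u)\le r$.
\begin{enumerate}
\item[(a)] If $W_k^u(x,r)<\infty$, one can compute $r'$ admissible for $r$ with $B(r')\le W_k^u(x,r)$.
\item[(b)] If $r'$ is admissible for $r$, then $W_k^u(x,r+2\Delta)\le B(r')+2\Delta$.
\item[(c)] If $\mathcal{OPT}$ is feasible, then $W_0(x_0,r_1+2N\Delta)\le V+2N\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write a point $p$ that attains $W_k^u(x,r)$ as a convex combination of entries, and let $z$ be the same combination of their witnesses. By convexity $F(z|x,u)\le p$. Take $r'=z_1$, and use $W_{k+1}(y,z_1(y))\le z_0(y)$.

(b) Let $z(y)$ attain $W_{k+1}(y,r'(y))$. Round each $\rho_j(z_j|x,u)$ up to a multiple $b_j$ of $\Delta$. Then $\|b\|_\infty\le3(N-k-1)$, and the minimum in \eqref{eq:cp2} is at most $0$. So an entry is stored for $b$, and it is at most $F(z|x,u)+2\Delta\one\le(B(r'),r)+2\Delta\one$. This also shows, by backward induction, that all sets $L_k^u(x)$ are nonempty.

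(c) By (b), translation invariance and backward induction, a tail policy with $R_k^\pi(x)=(J,R)$ satisfies $W_k(x,R+2(N-k)\Delta)\le J+2(N-k)\Delta$.
\end{proof}

Call $r$ a \emph{contact point} at $(k,x)$ if $W_k(x,r)=W_k^u(x,r)<\infty$ for some $u$. The contact points form a closed set. The left endpoint and the breakpoints of the graph of $W_k(x,\cdot)$ come from entries of the table, so they give contact points, and so does every point of the final constant piece. The rest of the domain consists of finitely many bounded open intervals, which we call \emph{gaps}. On each gap $W_k(x,\cdot)$ is affine and strictly decreasing. Let $D$ be the greatest length of a gap over all $k<N$ and $x$, or $0$ if there are none. It can be computed from the table, and $D\le6N$.

\begin{lemma}\label{lem:exo}
If $Q(\cdot|x,u)$ and $\rho(\cdot|x,u)$ do not depend on $u$, then $D\le\max_{x}\max_{u,v\in U(x)}|d(x,u)-d(x,v)|$.
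\end{lemma}
\begin{proof}
Fix $k$ and $x$. The programs \eqref{eq:cp2} are the same for all $u$, so $L_k^u(x)=(c(x,u),d(x,u))+L$ for a common set $L$. Let $r$ lie in a gap. Since $W_k(x,\cdot)$ is strictly decreasing there, the point $p=(W_k(x,r),r)$ belongs to $\conv L_k(x)$. Hence, for a single $w\in\conv L$, it is a convex combination of the points
\[
p^u=(c(x,u),d(x,u))+w\in\conv L_k^u(x).
\]
The line that carries the graph of $W_k(x,\cdot)$ over the gap supports $\conv L_k(x)$ at $p$. So every $p^u$ of positive weight lies on this line. For these $u$ we get $W_k^u(x,p_1^u)\le p_0^u\le W_k(x,p_1^u)$, and $p_1^u=d(x,u)+w_1$ is a contact point. These contact points have weighted mean $r$, so there is one on each side of the gap.
\end{proof}

When the threshold lies well inside a gap, the controller will use a control that is optimal at the left end of the gap, and keep the unused part of the threshold for later. To account for this, for $K\ge0$, $\tau>0$ and a convex nonincreasing function $f$, define
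\[
\Psi_\tau f(r)=f(r)+K\bigl[f(r)-f(r+\tau)\bigr].
\]
Both summands are nonincreasing in $r$ where $f$ is finite. The next lemma shows that a control can be chosen without increasing this potential.

\begin{lemma}\label{lem:choice}
Suppose that $K\tau\ge D$. Write $W=W_k(x,\cdot)$ and $W^u=W_k^u(x,\cdot)$. If $W(r)<\infty$, one can compute $u\in U(x)$ and $s\in[r,r+\tau]$ with $W^u(s)<\infty$ and $\Psi_\tau W^u(s)\le\Psi_\tau W(r)$.
\end{lemma}
\begin{proof}
If $[r,r+\tau]$ contains a contact point $s$, take $u$ with $W^u(s)=W(s)$. Since $W^u(s+\tau)\ge W(s+\tau)$, we get $\Psi_\tau W^u(s)\le\Psi_\tau W(s)\le\Psi_\tau W(r)$.

Otherwise $[r,r+\tau]$ lies in a gap. Let $a<r$ be its left endpoint and $-\lambda$ the slope of $W$ on it. Take $u$ with $W^u(a)=W(a)$, take $s=r$, and put $\mu=(W^u(r)-W^u(r+\tau))/\tau$. From $W\le W^u$ and the convexity of $W^u$,
\[
W(a)-\lambda(r-a)=W(r)\le W^u(r)\le W(a)-\mu(r-a).
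\]
Thus $\mu\le\lambda$. As $r-a\le D\le K\tau$, it follows that
\[
\Psi_\tau W^u(r)\le W(a)+\mu\bigl(K\tau-(r-a)\bigr)\le W(a)+\lambda\bigl(K\tau-(r-a)\bigr)=\Psi_\tau W(r).\qedhere
\]
\end{proof}

The resulting guarantee has the form of the rounding theorem of Shmoys and Tardos \cite{ST}. A related use of convexity to avoid a loss in cost appears in \cite{STVZ} for unsplittable flows.

\begin{theorem}\label{thm:add}
Assume (A1) and (A2), let $\epsilon\in(0,1]$ be rational, and build the uniform table with $1/\Delta=\lceil56N^3/\epsilon^2\rceil$. If $\mathcal{OPT}$ is feasible, one can compute, in time polynomial in the input size and $1/\epsilon$, a policy with
\[
J^\pi\le V+\epsilon,\qquad\mathcal R_1^\pi\le r_1+D+\epsilon.
\]
If $Q(\cdot|x,u)$ and $\rho(\cdot|x,u)$ do not depend on $u$, then $D\le\max_{x,u,v}|d(x,u)-d(x,v)|$ for every horizon.
\end{theorem}
\begin{proof}
Put $K=2ND/\epsilon$ and $\tau_k=\epsilon/(2N)+2(N-k)\Delta$, so that $K\tau_k\ge D$. The policy keeps a threshold $r$ with $W_k(x,r)<\infty$. It obtains $u$ and $s$ from Lemma \ref{lem:choice} with $\tau=\tau_k$, and then $r'$ admissible for $s$ from Lemma \ref{lem:bell}(a). It applies $u$, and in the next state $y$ it continues with the threshold $r'(y)$. We claim that its cost $J$ and risk $R$ from $(k,x,r)$ satisfy
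\begin{equation}\label{eq:claim}
J\le\Psi_{\tau_k}W_k(x,r)+2(N-k)K\Delta,\qquad R\le r+(N-k)\tau_0.
\end{equation}
For $k=N$ this holds because $W_N(x,r)<\infty$ means $r\ge0$, and then $W_N(x,\cdot)$ vanishes on $[r,\infty)$. Let $k<N$. The bound on $R$ follows by induction from admissibility, translation invariance and $s\le r+\tau_0$.

For the bound on $J$, note that $r'+\tau_{k+1}\one$ is admissible for $s+\tau_{k+1}$, and that $\tau_k=\tau_{k+1}+2\Delta$. Parts (a) and (b) of Lemma \ref{lem:bell}, followed by Lemma \ref{lem:choice}, give
\begin{align*}
c(x,u)+\sum_yQ(y|x,u)\,\Psi_{\tau_{k+1}}W_{k+1}(y,r'(y))
&=(1+K)B(r')-KB(r'+\tau_{k+1}\one)\\
&\le(1+K)W_k^u(x,s)-KW_k^u(x,s+\tau_k)+2K\Delta\\
&\le\Psi_{\tau_k}W_k(x,r)+2K\Delta.
\end{align*}
This proves \eqref{eq:claim}.

Start the policy with $r=r_1+2N\Delta+K\tau_0$. This number is the convex combination of $r-K\tau_0$ and $r+\tau_0$ with weights $1/(1+K)$ and $K/(1+K)$. By convexity and Lemma \ref{lem:bell}(c),
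\[
\Psi_{\tau_0}W_0(x_0,r)\le W_0(x_0,r-K\tau_0)\le V+2N\Delta.
\]
So \eqref{eq:claim} yields
\[
J^\pi\le V+2N\Delta(1+K),\qquad\mathcal R_1^\pi\le r_1+D+\epsilon/2+2N\Delta(1+K+N).
\]
Since $D\le6N$, we have $1+K+N\le14N^2/\epsilon$, and hence $2N\Delta(1+K+N)\le\epsilon/2$.

The table has polynomial size. Each new threshold is an affine function of the old one, with coefficients of polynomial bit length read from the table, so the policy runs in polynomial time. The last statement is Lemma \ref{lem:exo}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section we show that neither guarantee can be improved. We first isolate a hard partition problem, and then encode it with a law-invariant risk measure.

Fix $m\ge1$, positive rationals $t_0,\dots,t_m$ with sum $1$, and a rational $\gamma\in(0,1)$. For a nonempty family $E$ of nonempty subsets of $[n]$, define the coherent risk measure
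\[
f_E(z)=\max_{e\in E}\frac1{|e|}\sum_{i\in e}z_i,\qquad z\in\reals^n.
\]
A partition $(T_0,\dots,T_m)$ of $[n]$, with empty parts allowed, is called
\begin{itemize}
\item \emph{balanced} if $|T_0|\le(t_0+\gamma)n$ and $f_E(\one_{T_j})\le t_j+\gamma$ for all $j\ge1$;
\item \emph{nontrivial} if $|T_0|\le(1-\gamma)n$ and $f_E(\one_{T_j})<1$ for all $j\ge1$.
\end{itemize}

\begin{lemma}\label{lem:part}
Consider the task of finding a nontrivial partition, under the promise that a balanced partition exists.
\begin{enumerate}
\item[(a)] An algorithm that accesses $E$ only by evaluating $f_E$, and succeeds with probability at least $2/3$, needs $2^{\Omega(n)}$ evaluations in the worst case.
\item[(b)] If $E$ is given as a list, the task is NP-hard.
\end{enumerate}
\end{lemma}
\begin{proof}
If every set of at least $\gamma n/m$ points contains a member of $E$, then no partition is nontrivial. Indeed, $|T_0|\le(1-\gamma)n$ forces $|T_j|\ge\gamma n/m$ for some $j\ge1$, and then $f_E(\one_{T_j})=1$.

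(a) We hide a random partition, as in the oracle lower bounds of \cite{SF}. Let $\ell=\lceil\gamma n/m\rceil$, and let $E_0$ consist of all $\ell$-subsets of $[n]$. No partition is nontrivial for $E_0$. Place each point in $T_j$ with probability $t_j$, independently, and let
\[
E=\{e\in E_0:\ |e\cap T_j|\le(t_j+\gamma)\ell\text{ for all }j\ge1\}.
\]
Put $\beta=m\exp(-2\gamma^2\ell)$. By Hoeffding's inequality, a fixed $e\in E_0$ is missing from $E$ with probability at most $\beta$, and $|T_0|>(t_0+\gamma)n$ has probability at most $\beta$.

Suppose that the algorithm uses at most $q$ evaluations on inputs that satisfy the promise. Fix its random bits and run it on $f_{E_0}$, with exact answers, stopping it if it asks for more than $q$ evaluations. List the vectors that it evaluates. If it outputs a partition, add the indicator vectors of the parts $1,\dots,m$ to the list. For each listed vector choose a set that attains the maximum in $f_{E_0}$, and choose one further set of $E_0$ arbitrarily. These sets do not depend on the hidden partition.

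With probability at least $1-(q+m+2)\beta$, all chosen sets lie in $E$ and $|T_0|\le(t_0+\gamma)n$. In that event $E$ is nonempty, the hidden partition is balanced, and $f_E$ agrees with $f_{E_0}$ on all listed vectors. The algorithm then makes the same run on $f_E$, and it fails. Therefore $1-(q+m+2)\beta\le1/3$, which gives $q\ge2^{\Omega(n)}$.

(b) Apply Theorem \ref{thm:gl} with $a$ such that all $at_j$ are integers, with $s\ge1/\gamma$, and with $\theta=\gamma/m$. Let $E$ be the edge set. In case (N) no partition is nontrivial. In case (Y), let $T_0$ be the union of the $at_0$ smallest color classes, and let each $T_j$ with $j\ge1$ be the union of $at_j$ of the remaining classes. Then $|T_0|\le t_0n$. Each edge has at least $(s-1)a(1-t_j)$ of its $as$ vertices outside $T_j$, so $f_E(\one_{T_j})\le t_j+1/s$. This partition is balanced. Since nontriviality can be checked in polynomial time, an algorithm for the task distinguishes (Y) from (N).
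\end{proof}

The measure $f_E$ tells the points of $[n]$ apart by name, which a law-invariant measure cannot do. We therefore identify each point by the scale of its probability. The idea is analogous to the embedding of unconditional bases into spaces with a symmetric basis \cite{lind}. Recall that
\[
\CVaR_p(Z)=\max\{\E[\zeta Z]:\ 0\le\zeta\le1/p,\ \E\zeta=1\}.
\]
Fix an integer $\Lambda\ge1+3/\gamma$, put $p_i=\Lambda^{-2i}$ for $i\in[n]$, and define
\begin{equation}\label{eq:law}
v_i(Z)=\Lambda^{-i}\CVaR_{p_i}(Z)+(1-\Lambda^{-i})\,\E Z,\qquad\rho_E(Z)=f_E\bigl(v_1(Z),\dots,v_n(Z)\bigr).
\end{equation}
As a maximum of mixtures of CVaRs and the mean, $\rho_E$ is coherent and law-invariant.

\begin{lemma}\label{lem:law}
Give each point $i\in[n]$ the probability $p_i$, and give the remaining probability to a point $0$. For $T\subseteq[n]$ let $Z_T(i)=\Lambda^i$ if $i\in T$, and $Z_T(i)=0$ otherwise. Then
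\[
f_E(\one_T)\le\rho_E(Z_T)\le f_E(\one_T)+\gamma.
\]
\end{lemma}
\begin{proof}
The density $\zeta=\one_{\{i\}}/p_i$ shows that $v_i(Z_T)\ge\one_T(i)$. Now take any density $\zeta\le1/p_i$. In $\E[\zeta Z_T]$, the points below $i$ contribute at most $\Lambda^{i-1}$, the point $i$ contributes at most $\Lambda^i\one_T(i)$, and the points above $i$ contribute at most $p_i^{-1}\sum_{l>i}\Lambda^{-l}\le\Lambda^i/(\Lambda-1)$. Also $\E Z_T\le1/(\Lambda-1)$. Hence $v_i(Z_T)\le\one_T(i)+3/(\Lambda-1)\le\one_T(i)+\gamma$. The claim follows because $f_E$ is monotone and translation invariant.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $m\ge1$ and $\alpha\ge\one$ with $\sum_{j=0}^m1/\alpha_j>1$. Consider instances that satisfy (M1) and (M2) and have $N=2$, uncontrolled transitions, and a single law-invariant risk measure, depending on the instance, for all constraints.
\begin{enumerate}
\item[(a)] Every $\alpha$-approximation algorithm, even a randomized one that succeeds with probability $2/3$, needs $2^{\Omega(|S|)}$ oracle calls in the worst case.
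\item[(b)] If the risk measure is given explicitly, in the form \eqref{eq:law}, then $\alpha$-approximation is NP-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\sum_j1/\alpha_j>1$, there are positive rationals $t_j<1/\alpha_j$ with sum $1$. Choose $\gamma$ so small that $\alpha_j(t_j+2\gamma)\le1-\gamma$ for $j=0,\dots,m$.

Given $E$, take the states $x_0,0,1,\dots,n$. From $x_0$ the system moves to $0,\dots,n$ with the probabilities of Lemma \ref{lem:law}, and these states are absorbing. The states $x_0$ and $0$ have one control and no costs. Each state $i\in[n]$ has the controls $0,\dots,m$, and its only nonzero costs are
\[
c(i,0)=\frac1{np_i},\qquad d_j(i,j)=\Lambda^i\quad(j=1,\dots,m).
\]
All constraints use $\rho_E$, and $r_j=t_j+2\gamma$. All numbers have $O(n)$ bits, and only the risk measure depends on $E$.

A policy is a partition of $[n]$ in which $T_j$ is the set of states that use control $j$. It has $J^\pi=|T_0|/n$ and $\mathcal R_j^\pi=\rho_E(Z_{T_j})$. If a balanced partition exists, then by Lemma \ref{lem:law} the instance is feasible and $V\le t_0+\gamma$. An $\alpha$-approximation then has $J^\pi\le1-\gamma$ and $f_E(\one_{T_j})\le\mathcal R_j^\pi\le1-\gamma$, so its partition is nontrivial. We read off this partition by running the policy at the $n$ states, which multiplies the work by at most $n$. One evaluation of $\rho_E$ takes one evaluation of $f_E$. Both claims now follow from Lemma \ref{lem:part}, as $|S|=n+2$.
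\end{proof}

The same lemma shows that the constant in Theorem \ref{thm:add} is optimal.

\begin{proposition}
For every $\beta<1$ there is $\epsilon>0$ with the following property. For feasible instances with one coherent constraint, uncontrolled transitions and risk measure, and $c,d\in\{0,1\}$, finding a policy with $J^\pi\le V+\epsilon$ and $\mathcal R_1^\pi\le r_1+\beta$ is NP-hard and needs $2^{\Omega(|S|)}$ oracle calls.
\end{proposition}
\begin{proof}
Choose a rational $\gamma\in(0,1/3)$ with $4\gamma+\beta<1$, and put $\epsilon=\gamma$, $t_1=3\gamma$ and $t_0=1-3\gamma$. In the preceding construction let $x_0$ move uniformly to $[n]$, use the risk measure $f_E$ at $x_0$ and the expectation elsewhere, and set $c(i,0)=d(i,1)=1$ and $r_1=4\gamma$. If a balanced partition exists, then $V\le1-2\gamma$. The required policy then has $|T_0|\le(1-\gamma)n$ and $f_E(\one_{T_1})<1$, and Lemma \ref{lem:part} applies.
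\end{proof}

Finally we show that independence of the horizon is lost for rewards. When $c\le0$, we write $G^\pi=-J^\pi$ for the expected reward.

\begin{proposition}\label{prop:reward}
Fix $C\ge1$ and $H\ge1$. Consider instances with $c\in\{0,-1\}$, $d\in\{0,1\}$, one explicitly given coherent constraint and $N=2H+1$. Given such an instance and a number $G>0$, it is NP-hard to distinguish whether some policy has $G^\pi\ge G$ and $\mathcal R_1^\pi\le r_1$, or no policy has $G^\pi\ge C^{-H}G$ and $\mathcal R_1^\pi\le C^Hr_1$.
\end{proposition}
\begin{proof}
Apply Theorem \ref{thm:gl} with $a=s>18C^3$ and $\theta=a^{-2}$, and let $E$ be the edge set. Put
\[
\rho(z)=\max\Bigl\{f_E(z),\ \tfrac1a\max_iz_i+\bigl(1-\tfrac1a\bigr)\avg z\Bigr\}.
\]
The states are hubs $x_0,\dots,x_H$, pairs $(l,i)$ with $0\le l<H$ and $i\in[n]$, and an absorbing sink. From the hub $x_l$ with $l<H$ the system moves to a uniformly random $(l,i)$, and this transition is evaluated by $\rho$. At $(l,i)$ the controller moves either to $x_{l+1}$ or to the sink, and $x_H$ leads to the sink. Deterministic transitions are evaluated by the expectation. The only costs are $c=-1$ and $d=1$ at $x_H$. Set $G=a^{-H}$ and $r_1=(3/a)^H$.

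In case (Y), each color fills at most a fraction $1-(a-1)^2/a^2\le2/a$ of each edge. Let $T$ consist of $\lceil n/a\rceil\le2n/a$ vertices of the largest color class. Then $\rho(\one_T)\le3/a$. The policy that continues exactly when $i\in T$ has reward at least $G$ and risk at most $r_1$.

In case (N), let $z\ge0$. The set $\{i:z_i>\rho(z)\}$ contains no edge, so it has fewer than $n/a^2$ points. Moreover $z_i\le a\rho(z)$ for all $i$. Hence $\frac1n\sum_iz_i^2\le2\rho(z)^2$. By backward induction over the hubs, the reward of any tail policy from $x_l$ is at most $2^{H-l}$ times the square of its risk. So $\mathcal R_1^\pi\le C^Hr_1$ implies $G^\pi\le(18C^2/a^2)^H<C^{-H}G$.
\end{proof}

\section{Examples}\label{sec:ex}

The first example shows why our analysis does not rely on continuity in the threshold. Take one state, $N=1$, and three controls with $(c,d)$ equal to $(1,0)$, $(0,1/3)$ and $(1,1)$. The Lipschitz assumptions of \cite{CP2} hold, as they do for every finite control set. The optimal cost is $1$ for $0\le r_1<1/3$ and $0$ for $r_1\ge1/3$. A grid of step $2^{-i}$ on $[0,1]$ rounds the threshold $1/3$ strictly down, so the scheme of \cite{CP2} has error $1$ there for every $i$. Thus Lemma III.5 and Theorem III.8 of that paper do not hold as stated.

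The second example shows that the memory in the budget policy is needed. Let $N=3$ and $0<q<1/2$. From $x_0$ the system moves to a state $a$ with probability $q^2$, to a state $b$ with probability $q$, and otherwise to a sink. This transition is evaluated by $\rho(z)=\max\{\E z,z(a)\}$, and the later ones by the expectation. Both $a$ and $b$ lead to a state $w$, which has a safe control with $(c,d)=(1,0)$ and a risky control with $(c,d)=(0,1)$. There are no other costs, and $r_1=q$. The optimal policy is safe after $a$ and risky after $b$, with cost $q^2$ and risk $q$. A deterministic Markov policy has either cost $q+q^2$ or risk $1$, so it loses a factor of at least $1/q$ in one criterion. No method that returns such policies can give a constant-factor guarantee.

This example also shows where the factors in Theorem \ref{thm:main} come from. Up to grid errors, the hull at $w$ contains the points $(t,1-t)$ with $0<t<1$, which no policy attains. If a witness uses such a point, then \eqref{eq:update} passes on the budget $(\theta_0t,\theta_1(1-t))$, where $1/\theta_0+1/\theta_1\le1$. At least one coordinate of this budget is at least $1$, so one of the two controls fits.

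\section{Conclusion}\label{sec:conc}

For nonnegative costs, positive thresholds and a fixed number of nested coherent constraints, we have shown that the work needed for $\alpha$-approximation changes from polynomial to exponential as $\sum_j1/\alpha_j$ passes through $1$. We have not settled the case in which the sum equals $1$. The lower bounds use risk measures that depend on the instance, so they leave room for better guarantees for particular measures, such as those of \cite{mcmahan1}. It would also be useful to identify systems with controlled transitions for which the gap length $D$ stays bounded as the horizon grows.

\end{document}
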